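# The approximation threshold for scheduling with many non-renewable resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider makespan minimization on a single machine with non-renewable resources, where the numbers of resources and of supply dates are both part of the input. If every job needs at most $k$ different resources, we obtain the ratio $2-(1-o(1))\ln\ln k/\ln k$ in deterministic polynomial time. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this is optimal as $k\to\infty$, including the constant of the second term, even for unit jobs and two supply dates.

The algorithm also applies to the two-stage assembly problem with $r$ component machines, where for large $r$ it improves the ratio $2-1/r$ of Potts et al. (1995). Under the same assumptions, the second term is optimal for that problem up to a factor $3+o(1)$. Without a bound on $k$, both problems are NP-hard to approximate within any constant below 2.

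**Keywords:** approximation algorithms, non-renewable resources, assembly scheduling, knapsack problems, hardness of approximation

## 1. Introduction

A workshop may stock a great many raw materials, although each product needs only some of them. If the materials arrive over time, one can wait for the last delivery and then process all jobs without a break. The resulting makespan is at most twice the optimum. We ask how much better a polynomial time algorithm can do.

Györgyi and Kis [11] connected this problem to knapsack problems when the number of resources is fixed. They asked how well it can be approximated when the number of resources or of supply dates is not fixed. We treat the case in which neither is fixed. Knapsack problems again play the central role, but the relevant instances are those in which almost all of the profit fits into the knapsack.

We first define the problems. Numerical inputs are non-negative integers, and $v(X)$ stands for $\sum_{j\in X}v_j$.

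### 1.1. Knapsack problems

An instance of the *multi-dimensional knapsack problem* has a set $\mathcal J$ of $n$ items with profits $p_j$, weights $a_{ij}$, and capacities $b_i$ for $i=1,\dots,r$. A set $F\subseteq\mathcal J$ is feasible if $a_i(F)\le b_i$ for all $i$.

Let $P=p(\mathcal J)$. The *loss* of the instance is
$$D=P-\max\{p(F):F\text{ feasible}\}.$$
The instance is *$k$-sparse* if for every $j$ at most $k$ of the weights $a_{ij}$ are positive.

### 1.2. Resource scheduling problems

In the *Material consumption problem* (MCP), a set $\mathcal J$ of $n$ jobs is processed on one machine without preemption. Job $j$ takes time $p_j$ and consumes $a_{ij}$ units of resource $i\in\{1,\dots,r\}$ when it starts. Given quantities of the resources arrive at dates $0=u_1<\dots<u_q$, and in total they suffice for all jobs.

Let $B_i(t)$ be the amount of resource $i$ delivered in $[0,t]$. The starting times $S_j$ must satisfy
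$$\sum_{j:\,S_j\le t}a_{ij}\le B_i(t)\qquad\text{for all } i \text{ and all } t\ge 0. \tag{1}$$
We minimize the makespan and denote its optimum by $C^*$.

In the *two-stage Assembly problem* (AP) [16], there are $r$ component machines and one assembly machine. Job $j$ needs a component that takes time $a_{ij}$ on machine $i$, and it needs nothing from that machine if $a_{ij}=0$. Once all its components are ready, it is assembled in time $p_j$. Again we minimize the makespan.

Assembly starting times $S_j$ can be met by the component machines exactly when (1) holds with $B_i(t)=t$. Necessity is clear, and for sufficiency each machine makes its components in the order of the $S_j$. So we treat AP as resource scheduling with a constant supply rate.

In the *Delivery tardiness problem* (DTP), job $j$ produces the vector $a_j$ instead of consuming it. Vectors $b_1,\dots,b_q$ with $\sum_\ell b_\ell=\sum_j a_j$ are due at dates $0\le u_1<\dots<u_q$. Shipment $\ell$ is ready once the completed jobs have produced $b_1+\dots+b_\ell$. We minimize $T_{\max}+u_q$, where $T_{\max}$ is the largest tardiness of a shipment. For $u_1=0$ this is the shifted objective of [11].

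We write MCP$[k]$, AP$[k]$ and DTP$[k]$ for the restrictions to $k$-sparse matrices $(a_{ij})$. The numbers $r$ and $q$ are part of the input, and one can always take $k\le r$.

### 1.3. Results

Put $\delta_k=\ln\ln k/\ln k$. In the statements, $o(1)$ refers to $k\to\infty$, and UGC denotes the Unique Games Conjecture. Our main results are the following.

(i) MCP$[k]$ and AP$[k]$ can be approximated within $2-(1-o(1))\delta_k$ (Theorem 1). The algorithm is deterministic, and it is polynomial even when $k$ is part of the input.

(ii) For unbounded $k$, no constant ratio below 2 is possible for MCP or AP unless $\mathrm P=\mathrm{NP}$ (Theorem 2).

(iii) Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then the best ratio for MCP$[k]$ is $2-(1\pm o(1))\delta_k$, and the best ratio for AP$[k]$ is $2-\Theta(\delta_k)$ (Theorems 1 and 3).

The lower bounds for MCP use only two supply dates and unit processing times. The results for MCP carry over to DTP (Corollary 2). Table 1 gives a summary.

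| Problem | Achievable ratio | Impossible ratio | Source |
|---|---|---|---|
| MCP, DTP, AP | $2$ (known) | $2-\varepsilon$ $^a$ | Sections 6, 7 |
| MCP$[k]$, DTP$[k]$ | $2-(1-o(1))\delta_k$ | $2-(1+o(1))\delta_k$ $^b$ | Sections 5, 7 |
| AP$[k]$ | $2-(1-o(1))\delta_k$ | $2-(3+o(1))\delta_k$ $^b$ | Sections 5, 7 |

*Table 1: Polynomial time approximability.* $^a$If $\mathrm P\ne\mathrm{NP}$. $^b$If UGC holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

Section 2 reviews earlier work, Section 3 states the external results that we use, and Section 4 contains preliminaries. The algorithm is given in Section 5 and the lower bounds in Sections 6 and 7. Section 8 concludes.

## 2. Previous work

Grigoriev et al. [9] gave 2-approximation algorithms for MCP. For two supply dates, Györgyi and Kis [11] obtained a PTAS for every fixed $r$ and ruled out an FPTAS for $r\ge2$, unless $\mathrm P=\mathrm{NP}$. In [12] they gave a PTAS for fixed $r$ and $q$, and proved APX-hardness when $r$ is part of the input. Further approximation schemes appear in [13], and Bentert et al. [5] studied the parameterized complexity.

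Potts et al. [16] showed that AP is strongly NP-hard for $r=2$. They also showed that every job order has ratio at most 2, and gave a heuristic with ratio $2-1/r$. For $r$ part of the input, we know of no better earlier ratio for either problem, and of no earlier lower bound close to 2.

Our algorithm combines two known techniques. Its first phase is the primal-dual method for the knapsack-cover inequalities of Carr et al. [7], in the style of Carnes and Shmoys [6]. Its second phase is sampling with alterations, which Bansal et al. [4] used for $k$-sparse packing with sampling rates of order $1/k$. The first phase allows us to sample at a rate above $1/\ln k$.

Theorem 2 is a short deduction from a theorem of Guruswami and Lee [10]. For MCP alone, the hypergraph vertex cover theorem of Dinur et al. [8] would also suffice.

Theorem 3 uses the method of Austrin and Mossel [3], without negations as in Austrin and Håstad [1]. It then applies random sparsification as in Austrin et al. [2]. The ingredient specific to scheduling is a pairwise independent distribution whose support respects a constant supply rate (Lemma 4). A second-order term of the same shape is known for vertex cover in bounded degree graphs [2].

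## 3. Hardness assumptions and tools

Let $[s]=\{1,\dots,s\}$. A *unique game* is a bipartite multigraph $(U,W,E)$ with a bijection $\pi_e:[L]\to[L]$ for every edge. A labelling $\ell:U\cup W\to[L]$ satisfies $e=uw$ if $\pi_e(\ell(w))=\ell(u)$. The *value* of the game is the largest fraction of edges satisfied by one labelling.

**Unique Games Conjecture** [14]. *For every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.*

OpenAI announced a proof of the conjecture in 2026; see [17, Section 8.3.1]. We keep it as an explicit hypothesis.

For $g:[s]^L\to[0,1]$, let $g=\sum_S g_S$ be the Efron–Stein decomposition under the uniform measure. The low-degree influence of coordinate $\lambda$ is
$$\mathrm{Inf}^{\le d}_\lambda(g)=\sum_{S\ni\lambda,\ |S|\le d}\mathbb E[g_S^2].$$
It is convex in $g$ and lies in $[0,1]$, and its sum over all $\lambda$ is at most $d$.

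**Fact 1** (Mossel [15]; a special case of [3, Theorem 2.5]). *Let $\nu$ be a pairwise independent distribution on $[s]^f$ with uniform marginals and full support. For every $\varepsilon>0$ there are $\theta>0$ and $d$, independent of $L$, with the following property. Draw $x_1,\dots,x_f\in[s]^L$ by drawing $(x_1(\lambda),\dots,x_f(\lambda))$ from $\nu$, independently for each $\lambda$. If $g:[s]^L\to[0,1]$ has $\mathrm{Inf}^{\le d}_\lambda(g)<\theta$ for all $\lambda$, then*
$$\Big|\mathbb E\prod_{i=1}^f g(x_i)-(\mathbb E g)^f\Big|\le\varepsilon .$$

A vertex set of a hypergraph is *independent* if it contains no edge.

**Fact 2** (Guruswami and Lee [10]). *Fix integers $Q,s\ge2$ and $\eta>0$. For $Qs$-uniform hypergraphs, it is NP-hard to distinguish the following cases.*

- *Some colouring with $s$ colours uses every colour at least $Q-1$ times in every edge.*
- *Every independent set contains at most an $\eta$ fraction of the vertices.*

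The vertex-weighted and unweighted forms of Fact 2 are equivalent by duplicating vertices.

## 4. Preliminaries

For an instance of MCP or AP, let $P=p(\mathcal J)$. Let $\tau$ be the earliest time with $B_i(\tau)\ge a_i(\mathcal J)$ for all $i$.

**Observation 1.** *The optimum $C^*$ is an integer, and $\max\{\tau,P\}\le C^*\le\tau+P$.*

*Proof.* For a given job order, the earliest possible starting times are integers. By (1), the last job cannot start before $\tau$. Processing all jobs consecutively from time $\tau$ is feasible. □

In our hypergraphs every edge is an $f$-tuple of vertices, and repetitions are allowed. The *degree* of a vertex is the number of edges in which it occurs.

Let $s\ge2$. A vector $z\in[s]^f$ is a *staircase* if
$$|\{i:z_i\le t\}|\le\frac{t+1}{s+1}\,f\qquad\text{for all }t\in[s]. \tag{2}$$
Taking $t=s-1$ shows that every staircase has an entry equal to $s$.

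Let $0<\eta<1$, and let $H$ be a hypergraph on $n$ vertices, where $s$ divides $n$.

- $H$ is *$(s,\eta)$-layered* if there are a colouring with colours $1,\dots,s$ and a set $Z$ of at most $\eta n$ vertices with two properties. Every colour class has size $n/s$, and every edge either lies inside $Z$ or has a staircase as its vector of colours.
- $H$ is *$\eta$-dense* if every independent set has at most $\eta n$ vertices.

## 5. Reduction from MCP and AP to knapsack problems with small loss

We first show how to pack a noticeable part of the profit in a $k$-sparse knapsack instance with small loss. We then turn such a packing into a schedule.

Suppose that a set $R$ of items has been discarded. The remaining excess in constraint $i$ is
$$d_i(R)=a_i(\mathcal J\setminus R)-b_i.$$
Constraint $i$ is *open* if $d_i(R)>0$. In that case we put $a^R_{ij}=\min\{a_{ij},d_i(R)\}$. Given an integer $h\ge1$, an open constraint is *critical* if
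$$\sum_{j\notin R}a^R_{ij}\le h\,d_i(R).$$

**Lemma 1.** *In polynomial time one can find a set $R$ with $p(R)\le hD$ for which no constraint is critical.*

*Proof.* Start with $R=\emptyset$ and $w_j=p_j$. While there is a critical constraint $i$, compute
$$y=\min\{w_j/a^R_{ij}: j\notin R,\ a_{ij}>0\}.$$
This set is non-empty because $i$ is open. Charge $y\,a^R_{ij}$ to each $j\notin R$, that is, subtract this amount from $w_j$. Then add an item attaining the minimum to $R$. The *value* of the iteration is $y\,d_i(R)$, computed before $R$ is updated.

There are at most $n$ iterations. Each multiplies a common denominator of the $w_j$ by one integer $a^R_{ij}$, so all numbers have polynomial length.

Let $Y$ be the sum of the values. By criticality, the total charge in an iteration is at most $h$ times its value. Every item of the final set $R$ has been charged exactly its profit, so $p(R)\le hY$.

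Let $R^*$ be the complement of an optimal knapsack solution. In each iteration, feasibility of that solution gives $a_i(R^*\setminus R)\ge d_i(R)$. Truncating the weights at $d_i(R)$ preserves this inequality. Hence the items of $R^*$ are together charged at least the value of the iteration. No item is charged more than its profit in total, so $Y\le p(R^*)=D$. □

**Lemma 2.** *Let $h\ge5$ and $c\ge3$ be integers with*
$$kh^3\le(c/2)^{h-4}. \tag{3}$$
*Given a $k$-sparse knapsack instance, one can find a feasible set $F$ with*
$$p(F)\ge\frac{P-hD}{2c},$$
*in time polynomial in the input size, $h$ and $\log c$.*

*Proof.* Take $R$ from Lemma 1 and let $\mathcal J'=\mathcal J\setminus R$. A constraint that is not open is satisfied by every subset of $\mathcal J'$.

*Forming groups.* Consider an open constraint $i$. Give item $j\in\mathcal J'$ the size $\alpha_{ij}=a^R_{ij}/d_i(R)\in[0,1]$. Since $i$ is not critical, the sizes add up to more than $h$.

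Put each item of positive size into a group of its own. As long as two groups have size at most $1/2$, merge them. At the end every group has size at most 1, so there are at least $h+1$ groups. All but at most one have size above $1/2$. Select $h$ groups of size above $1/2$.

For a selected group $G$ and $x\in[0,1]^{\mathcal J'}$, define
$$y_{iG}(x)=\frac{2}{\alpha_i(G)}\sum_{j\in G}\alpha_{ij}x_j .$$

*Detecting a violation.* Suppose that $x$ is the incidence vector of a set $X\subseteq\mathcal J'$ that violates constraint $i$. Then $a_i(\mathcal J'\setminus X)<d_i(R)$, so the items outside $X$ have total size below 1. A selected group with $y_{iG}(x)<1$ has size more than $1/4$ outside $X$. Hence there are at most three such groups.

For every $j\in\mathcal J'$ with $a_{ij}>0$, fix a family $\mathcal G_{ij}$ of $h-1$ selected groups that do not contain $j$. Put
$$\Phi_{ij}(x)=\sum_{\substack{\mathcal A\subseteq\mathcal G_{ij}\\|\mathcal A|=h-4}}\ \prod_{G\in\mathcal A}y_{iG}(x).$$
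This polynomial is non-negative on $[0,1]^{\mathcal J'}$. By the preceding paragraph, it is at least 1 at the incidence vector of any set that violates constraint $i$. At the point $\bar x=(1/c,\dots,1/c)$, condition (3) gives
$$\Phi_{ij}(\bar x)=\binom{h-1}{3}\Big(\frac2c\Big)^{h-4}\le\frac1{2k}.$$

*Rounding.* Define
$$\Psi(x)=\sum_{j\in\mathcal J'}p_jx_j\Big(1-\sum_{i\text{ open}:\ a_{ij}>0}\Phi_{ij}(x)\Big).$$
Each inner sum has at most $k$ terms, so $\Psi(\bar x)\ge p(\mathcal J')/(2c)$.

The groups in $\mathcal G_{ij}$ are disjoint and avoid $j$, so $\Psi$ is affine in each variable. It can also be evaluated in polynomial time. We can therefore round the coordinates of $\bar x$ to 0 or 1, one at a time, without decreasing $\Psi$. Let $x$ be the result and $X$ its support.

Obtain $F$ from $X$ by deleting every item that has positive weight in a constraint violated by $X$. Then $F$ is feasible. A deleted item contributes at most 0 to $\Psi(x)$, and an item $j\in F$ contributes at most $p_j$. Thus
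$$p(F)\ge\Psi(x)\ge\frac{p(\mathcal J')}{2c}\ge\frac{P-hD}{2c}.\qquad\square$$

**Theorem 1.** *If integers $h\ge5$ and $c\ge3$ satisfy (3), then MCP$[k]$ and AP$[k]$ have a deterministic polynomial time algorithm with ratio*
$$2-\frac1{h+2c}.$$
*In particular, the ratio $2-(1-o(1))\delta_k$ is achievable in polynomial time, even when $k$ is part of the input.*

*Proof.* Let $\gamma=1/(h+2c)$. For an integer $C\ge\max\{\tau,P\}$, put $u=(1-\gamma)C$.

Apply Lemma 2 to the knapsack instance with profits $p_j$, weights $a_{ij}$ and capacities $\lfloor B_i(u)\rfloor$. Process the resulting set $F$ consecutively from time $u$. Process the other jobs consecutively from time $\max\{\tau,u+p(F)\}$.

This schedule satisfies (1), because no job starts before $u$ and only jobs of $F$ start before $\tau$. Its makespan is at most
$$\max\{u+P,\ \tau+P-p(F)\}. \tag{4}$$
Call $C$ *accepted* if (4) is at most $(2-\gamma)C$.

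We claim that every $C\ge C^*$ is accepted. In an optimal schedule, the jobs that start by time $u$ form a feasible knapsack solution. The other jobs are processed within $[u,C]$, so the loss satisfies $D\le\gamma C$. Since $P\le C$ and $1-h\gamma=2c\gamma$, Lemma 2 gives
$$P-p(F)\le\Big(1-\frac1{2c}\Big)C+\frac{h\gamma C}{2c}=(1-\gamma)C.$$
As $\tau\le C$, both terms of (4) are at most $(2-\gamma)C$. This proves the claim.

By binary search in $[\max\{\tau,P\},\,\tau+P]$, find an accepted integer $C$ such that either $C$ is the left endpoint or $C-1$ is not accepted. By Observation 1 and the claim, $C\le C^*$ in both cases. The schedule for this $C$ has makespan at most $(2-\gamma)C^*$.

For the last statement, set $c=\lceil h/\ln h\rceil$ and take the least $h\ge5$ that satisfies (3). As $h\to\infty$,
$$\ln\big((c/2)^{h-4}/h^3\big)=(1+o(1))\,h\ln h.$$
Hence $h=(1+o(1))\ln k/\ln\ln k$ and $c=o(h)$. □

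**Corollary 1.** *MCP with $r$ resources and AP with $r$ component machines can be approximated in polynomial time within $2-(1-o(1))\ln\ln r/\ln r$, as $r\to\infty$.*

**Remark 1.** The improvement over [16] is asymptotic. For small $r$, the ratio $2-1/r$ is better than the one in Theorem 1.

## 6. Reductions from layered hypergraphs to MCP and AP

In both reductions of this section, vertices become jobs and edges become resources. A layered colouring gives a schedule with little idle time. In a dense hypergraph, almost every job must wait until the supply is complete.

**Lemma 3.** *Let $H$ be a hypergraph of maximum degree at most $k$ on $n$ vertices, where $s\mid n$. Each of the following algorithms can be used, with polynomial overhead, to distinguish the case that $H$ is $(s,\eta)$-layered from the case that $H$ is $\eta$-dense:*

*(a) an algorithm with ratio $2-1/s-3\eta$ for MCP$[k]$ with unit processing times and $q=2$;*

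*(b) an algorithm with ratio $2-3/s-3\eta$ for AP$[k]$.*

*Proof.* Let $m_{ij}$ be the number of occurrences of vertex $j$ in edge $i$. Thus $\sum_j m_{ij}=f$.

(a) Put $p_j=1$ and $a_{ij}=m_{ij}$. Of each resource, $f-1$ units arrive at time 0 and one unit arrives at time $u_2=n-n/s$. A set of jobs fits into the initial stock exactly when it is independent.

Suppose that $H$ is layered. The vertices outside $Z$ with colour below $s$ form an independent set of size at most $u_2$. Process them from time 0. Process the remaining jobs, at most $n/s+\eta n$ of them, from time $u_2$. This shows $C^*\le(1+\eta)n$.

Suppose that $H$ is dense. At most $\eta n$ jobs can start before $u_2$, so $C^*\ge(2-1/s-\eta)n$.

The algorithm separates the two cases because
$$\frac{2-1/s-\eta}{1+\eta}>2-\frac1s-3\eta .$$

(b) Put $p_j=f$, $a_{ij}=(s+1)(n/s)\,m_{ij}$ and $M=fn/s$. Every component machine has total load $(s+1)M$, and $P=sM$.

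Suppose that $H$ is layered. For $t=1,\dots,s$, assemble the jobs of colour $t$ outside $Z$ in the interval $[(t+1)M,(t+2)M]$. Assemble the jobs of $Z$ from time $(s+2)M$.

We verify (1). From time $(s+1)M$ on, it holds trivially. Before that time no job of $Z$ starts, so edges inside $Z$ impose no restriction. For any other edge $i$, inequality (2) bounds the load of the jobs with colour at most $t$ by
$$\frac{t+1}{s+1}\,f\cdot(s+1)\frac ns=(t+1)M .$$
No job of colour $t$ starts before $(t+1)M$, so (1) holds. Hence $C^*\le(s+2+\eta s)M$.

Suppose that $H$ is dense. By (1), the jobs that start before $(s+1)M$ form an independent set. Hence
$$C^*\ge(s+1)M+(1-\eta)sM.$$

The algorithm separates the two cases because
$$\frac{2s+1-\eta s}{s+2+\eta s}=2-\frac{3+3\eta s}{s+2+\eta s}>2-\frac3s-3\eta .\qquad\square$$

**Theorem 2.** *For every $\varepsilon>0$, it is NP-hard to approximate MCP or AP within $2-\varepsilon$ when $r$ is part of the input. For MCP this holds with unit processing times and $q=2$.*

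*Proof.* Choose $s$ and $\eta$ with $3/s+3\eta\le\varepsilon$. Apply Fact 2 with $Q=s+1$, so that $f=s(s+1)$. Let $H$ consist of $s$ disjoint copies of the given hypergraph.

In the second case of Fact 2, $H$ is $\eta$-dense.

In the first case, colour the copies with the $s$ cyclic shifts of the given colouring. All colour classes then have the same size. Every edge still contains each colour at least $s$ times. So it has at most
$$f-(s-t)s=(t+1)s=\frac{t+1}{s+1}f$$
vertices of colour at most $t$. Thus $H$ is $(s,\eta)$-layered with $Z=\emptyset$, and Lemma 3 applies. □

## 7. Reduction from unique games to layered hypergraphs of small degree

To match Theorem 1, we need $\eta=o(1/s)$ together with degree at most $s^{(1+o(1))s}$. We first arrange that edges have only $s+1$ entries, and that every vertex set of density $\eta$ contains roughly an $\eta^{s+1}$ fraction of them or more. We then sample edges to reduce the degree.

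The first step requires a random staircase in which any two entries are independent.

**Lemma 4.** *For every $s\ge2$ there is a pairwise independent distribution $\mu$ on $[s]^{s+1}$ with uniform marginals whose support consists of staircases.*

*Proof.* Draw $K\in[s]$ so that
$$\Pr[K>t]=\frac{s-t}{s(t+1)}\qquad(t=0,\dots,s).$$
These numbers decrease from 1 to 0, so they define a distribution.

Take $K+1$ copies of the value $K$ and one copy of each of $K+1,\dots,s$. Arrange these $s+1$ values in uniformly random order to obtain $z$. The number of entries at most $t$ is 0 for $t<K$ and $t+1$ for $t\ge K$. Hence $z$ is a staircase.

For $0\le t\le s$, let $N_t$ be the number of entries larger than $t$. Then
$$N_t=(s-t)+(t+1)\mathbf 1[K>t],\qquad \mathbb E N_t=\frac{(s+1)(s-t)}{s}.$$

Let $t\le t'$. The number of ordered pairs $i\ne i'$ with $z_i>t$ and $z_{i'}>t'$ is $N_{t'}(N_t-1)$. If $K>t'$, then $N_t-1=s$. Therefore
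$$\begin{aligned}\mathbb E[N_{t'}(N_t-1)]&=(s-t')(\mathbb E N_t-1)+(t'+1)\,s\Pr[K>t']\\&=(s-t')\,\mathbb E N_t\\&=\frac{(s+1)(s-t)(s-t')}{s}.\end{aligned}$$
There are $(s+1)s$ ordered pairs. By symmetry,
$$\Pr[z_i>t,\ z_{i'}>t']=\frac{s-t}{s}\cdot\frac{s-t'}{s}\qquad(i\ne i').$$
So $(z_i,z_{i'})$ is uniform on $[s]^2$. □

**Lemma 5.** *Fix $s\ge2$ and a rational $\xi\in(0,1)$, and put $f=s+1$. Assume UGC. Given a set $V$ whose size is divisible by $s$, and an efficiently samplable distribution $\mathcal D$ on $V^f$, it is NP-hard to distinguish the following cases.*

*(Yes) For some colouring $V\to[s]$ with equal classes, the colours of a tuple drawn from $\mathcal D$ form a staircase with probability at least $1-\xi$.*

*(No) For every $I\subseteq V$, a tuple drawn from $\mathcal D$ lies inside $I$ with probability at least $(|I|/|V|)^f-\xi$.*

*Proof.* Let $\nu$ be the mixture of $\mu$, with weight $1-\xi/2$, and the uniform distribution on $[s]^f$, with weight $\xi/2$. It satisfies the hypotheses of Fact 1. Take $\theta$ and $d$ from Fact 1 for the error $\xi/2$. Choose
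$$0<\zeta<\min\Big\{\frac{\xi}{2f},\ \frac{\xi\theta^2}{8d}\Big\},$$
and consider a unique game with this $\zeta$ and no isolated vertices.

*Construction.* Let
$$V=\{(w,m,x):w\in W,\ m\in[\deg w],\ x\in[s]^L\}.$$
A tuple $(v_1,\dots,v_f)$ is drawn as follows.

1. Choose $u\in U$ with probability $\deg(u)/|E|$.
2. Choose edges $e_i=uw_i$ at $u$, for $i=1,\dots,f$, independently and uniformly. Choose $m_i\in[\deg w_i]$ independently and uniformly.
3. Draw $x_1,\dots,x_f\in[s]^L$ from $\nu$ as in Fact 1.
4. Put $v_i=(w_i,m_i,x_i\circ\pi_{e_i})$.

Each $e_i$ is uniformly distributed on $E$.

*Games of value at least $1-\zeta$.* Let $\ell$ be an optimal labelling. Give $(w,m,x)$ the colour $x(\ell(w))$. The colour classes have equal size.

If $\ell$ satisfies all of $e_1,\dots,e_f$, the colours of the tuple are $(x_1(\ell(u)),\dots,x_f(\ell(u)))$. This vector has distribution $\nu$. So the probability of not getting a staircase is at most $f\zeta+\xi/2\le\xi$.

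*Games of value at most $\zeta$.* Fix $I\subseteq V$. Let $\phi_w(x)$ be the fraction of indices $m$ with $(w,m,x)\in I$. Define
$$g_u(x)=\mathbb E_{e=uw}\,\phi_w(x\circ\pi_e),$$
where $e$ is a uniformly random edge at $u$. With $u$ distributed as in step 1,
$$\Pr[v_1,\dots,v_f\in I]=\mathbb E_u\,\mathbb E\prod_{i=1}^f g_u(x_i),\qquad \mathbb E_u\,\mathbb E g_u=\frac{|I|}{|V|}.$$

Call $u$ *influential* if $\mathrm{Inf}^{\le d}_\lambda(g_u)\ge\theta$ for some $\lambda$. We claim that $u$ is influential with probability at most $\xi/2$.

Suppose not, and label every influential $u$ with such a $\lambda$. By convexity,
$$\mathbb E_{e=uw}\,\mathrm{Inf}^{\le d}_{\pi_e^{-1}(\lambda)}(\phi_w)\ge\theta .$$
So this influence is at least $\theta/2$ for at least a $\theta/2$ fraction of the edges at $u$.

Each $\phi_w$ has at most $2d/\theta$ coordinates of influence at least $\theta/2$. Label $w$ with one of them chosen uniformly at random, if there is one. Label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least
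$$\frac\xi2\cdot\frac\theta2\cdot\frac{\theta}{2d}>\zeta .$$
This contradiction proves the claim.

Fact 1 applies to every $u$ that is not influential. Together with the claim and Jensen's inequality, it gives
$$\Pr[v_1,\dots,v_f\in I]\ge\mathbb E_u(\mathbb E g_u)^f-\xi\ge\Big(\frac{|I|}{|V|}\Big)^f-\xi .\qquad\square$$

**Lemma 6.** *Fix $s\ge2$ and a rational $\eta\in(0,1/2)$. Put $f=s+1$ and $\Delta=\lceil2\eta^{-f}\rceil$, and let $k\ge f\Delta/\eta$. Assume UGC. Then distinguishing $(s,2\eta)$-layered from $2\eta$-dense hypergraphs of maximum degree at most $k$ is NP-hard under randomized reductions.*

*Proof.* Apply Lemma 5 with
$$\xi=\min\Big\{\frac{\eta^f}{2},\ \frac{\eta}{10f\Delta}\Big\}.$$
Let $n=|V|$. We may assume $n\ge8$.

Draw $\Delta n$ edges independently from $\mathcal D$. Call a vertex *heavy* if its degree exceeds $k$. There are at most $f\Delta n/k\le\eta n$ heavy vertices. Delete every edge that contains a heavy vertex, and let $H$ be the resulting hypergraph on $V$.

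In the Yes case, the expected number of sampled edges that are not staircases is at most $\eta n/(10f)$. With probability at least $9/10$ there are at most $\eta n/f$ of them. Taking their vertices as $Z$ shows that $H$ is $(s,2\eta)$-layered.

In the No case, fix a set of at least $\eta n$ vertices. The probability that it contains no sampled edge is at most
$$(1-\eta^f/2)^{\Delta n}\le e^{-n}.$$
So with probability at least $1-(2/e)^n\ge9/10$, every such set contains a sampled edge.

In that event, let $I$ be independent in $H$. The vertices of $I$ that are not heavy contain no sampled edge, so there are fewer than $\eta n$ of them. Hence $|I|\le2\eta n$. □

**Theorem 3.** *Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a function $\varepsilon(k)\to0$ such that, for every sufficiently large fixed $k$, no polynomial time algorithm has ratio*

*(a) $2-(1+\varepsilon(k))\delta_k$ for MCP$[k]$, even with unit processing times and $q=2$;*

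*(b) $2-(3+\varepsilon(k))\delta_k$ for AP$[k]$.*

*Proof.* For $s\ge3$, put
$$\eta_s=\frac1{s\lceil\ln s\rceil},\qquad k_s=\frac{(s+1)\lceil2\eta_s^{-(s+1)}\rceil}{\eta_s}.$$
Then $\eta_s=o(1/s)$ and $\ln k_s=(1+o(1))\,s\ln s$.

Given $k$, take the largest $s$ with $k_s\le k$. Since $k_s\le k<k_{s+1}$, we have $1/s=(1+o(1))\delta_k$. Lemmas 6 and 3 rule out the ratio $2-1/s-6\eta_s$ in (a) and the ratio $2-3/s-6\eta_s$ in (b). □

Finally, we transfer the results by the time reversal of Györgyi and Kis [11, Section 5].

**Corollary 2.** *The statements about MCP in Theorems 1–3 also hold for DTP with objective $T_{\max}+u_q$, under the same assumptions.*

*Proof.* In DTP, jobs that produce nothing can be placed last and ignored. So assume $a_j\ne0$ for all $j$. Consider the MCP instance with the same jobs in which $b_\ell$ arrives at time $u_q-u_\ell$. It has the same $k$ and $q$.

Fix a job sequence for DTP. Let $C_\ell$ be the processing time of its shortest prefix that produces $b_1+\dots+b_\ell$. In the reversed sequence for MCP, the jobs of this prefix are exactly those that must wait for the supply at $u_q-u_\ell$ or a later one.

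The least makespan of the reversed sequence is therefore the largest value of $u_q-u_\ell+C_\ell$ over the non-empty prefixes. It follows that
$$T_{\max}+u_q=\max\{u_q,\ \text{least makespan of the reversed sequence}\}.$$
This transfers Theorem 1.

For the lower bounds, take the instances of Lemma 3(a). Give each job with $a_j=0$ a private resource that is available at time 0. Every makespan exceeds the last supply date, so the two objectives agree after reversal. □

## 8. Conclusions

When the number of resources is unrestricted, waiting for the last delivery gives the best constant ratio for material consumption and for two-stage assembly, unless $\mathrm P=\mathrm{NP}$. If each job needs at most $k$ resources, the ratio can be lowered by $(1-o(1))\ln\ln k/\ln k$. Under UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this saving is asymptotically exact for MCP and has the right order for AP. In particular, to this precision two supply dates are as hard as arbitrarily many.

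Three questions remain open here.

- Under the same assumptions, the constant for AP$[k]$ lies between 1 and 3. What is its value?
- Our lower bounds fix $k$ and let $r$ grow. Is Corollary 1 also tight as a function of $r$?
- Györgyi and Kis [11] also asked whether MCP has an FPTAS for $r=1$ and $q=3$. Our results do not settle this.

## Appendix A

| Symbol | Meaning |
|---|---|
| $n,\ r,\ q$ | numbers of jobs, resources and supply dates |
| $k$ | bound on the number of resources needed by one job |
| $\delta_k$ | $\ln\ln k/\ln k$ |
| $p_j,\ P$ | processing time or profit of $j$, and their sum |
| $a_{ij}$ | requirement of job $j$ for resource $i$ |
| $B_i(t)$ | supply of resource $i$ up to time $t$ |
| $\tau$ | first time at which the supply suffices for all jobs |
| $C^*$ | optimal makespan |
| $D$ | loss of a knapsack instance |
| $s,\ f$ | number of colours, and length of an edge |
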